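# A SHORT FREQUENCY DOMAIN ANALYSIS OF FGM PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *A Frequency Domain Analysis of Gradient-Based Adversarial Examples* gives a one-step formula for the low-frequency ratio of the FGM perturbation of a two-layer network, and asserts that this ratio eventually increases at every training step. The theorem cannot be proved as printed, because its second assertion is false under all of the stated assumptions. We prove a sharp corrected version from one quadratic expansion and one derivative. It gives the exact one-step formula and a necessary and sufficient condition for eventual increase. The same derivative applies to gradient descent without approximation. For Gaussian-initialized softplus networks whose residual stays away from zero, as the original paper assumes, eventual increase has probability exactly one half. For wide ReLU networks with standard initialization, a unit input and a unit label, it holds with high probability in high dimension.

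## 1 INTRODUCTION

Small perturbations of an input can change the prediction of a neural network (Szegedy et al., 2013), and the Fourier spectrum is a common way to describe them. Yin et al. (2019) found that perturbations of normally trained models are richer in high frequencies than natural images are. Maiya et al. (2021) showed that the spectrum depends on the dataset. Ortega Caro et al. (2020) observed a drift towards high frequencies during the training of convolutional models.

The paper *A Frequency Domain Analysis of Gradient-Based Adversarial Examples*, cited below as [A], studies the question theoretically. Its Theorem 1 states that, for a two-layer network, the perturbation given by the Fast Gradient Method (FGM) eventually gains low-frequency share at every step. Its argument, the only one we know of, tracks amplitudes and phases, derives a second recursion comparing the two frequency bands, and splits into cases after an auxiliary time.

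Our proof needs none of these steps. Under the update rule of [A], the input gradient moves along a straight line up to scale, so it suffices to differentiate the ratio along that line. Restricting a Rayleigh quotient to a line is a classical device in eigenvalue computation (Hestenes & Karush, 1951). Our probabilistic results also use the fact that weights orthogonal to the data keep their Gaussian initial values, as in Melamed et al. (2023) and Rabinovich & Weiss (2026).

The results are as follows.

- For the update rule of [A], we prove the exact one-step formula and determine precisely when the ratio eventually increases. This is our short replacement for the main theorem.
- We treat both activations named in [A], softplus and ReLU, without assuming that update rule.
- We give counterexamples to the printed statement. We therefore fall short of its literal strength, as any correct proof must.

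Section 2 fixes the setting and recalls the original claims. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 concludes. The theorems are proved in Appendix A, using no result of [A].

## 2 BACKGROUND

### 2.1 PRELIMINARIES

**Notations** Inner products and norms are Euclidean. We write $\alpha_t\asymp\beta_t$ if $\alpha_t/\beta_t$ eventually lies between two positive constants.

**Discrete Fourier Transform** Let $d$ be odd and $1\le k_c<(d-1)/2$. Deleting the Fourier coefficients with $|k|>k_c$ defines an orthogonal projection $P$ on $\mathbb R^d$, of rank $2k_c+1$. By Parseval's identity, the ratio of low-frequency components (LFC) of $g\ne0$ is
$$\tau(g)=\frac{\langle g,Pg\rangle}{\|g\|^2}.$$
In [A] the input $x$ has a power-law spectrum, and $p:=\tau(x)$ lies in $(1/2,1)$. This range of $p$ is all we use. Put $M=pI-P$, so that
$$\langle x,Mx\rangle=0,\qquad \|Mx\|^2=p(1-p)>0. \tag{1}$$

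**Setup** As in [A], the network $f(x)=\sum_{r=1}^m a_r\sigma(\langle w_r,x\rangle)$ is trained on one example $(x,y)$ with loss $\frac12(f-y)^2$ and learning rate $\eta>0$. Write $z_r=\langle w_r,x\rangle$ and $b_r=a_r\sigma'(z_r)$, and let $e_t=f_t-y$ be the residual at step $t$. The weights and the input gradient satisfy
$$w_r^{(t+1)}=w_r^{(t)}-\eta e_tb_r^{(t)}x,\qquad g_t:=\nabla_xf_t=\sum_r b_r^{(t)}w_r^{(t)}. \tag{2}$$

**Gradient-based adversarial attack** The FGM perturbation of size $\epsilon$ is $\pm\epsilon g_t/\|g_t\|$. Its LFC ratio is therefore $\tau_t:=\tau(g_t)$.

The analysis in [A] supposes $\tau_0<p$ together with the following assumptions.

**Assumption 1** *The residuals satisfy $0<\beta'\le|e_t|\le\beta$.*

**Assumption 2** *Late in training, $|e_t|=\epsilon^{1+\nu}$ with $0<\nu<1$.*

**Assumption 3** *The activation satisfies $0\le\sigma'\le\lambda$ and $0\le\sigma''\le\gamma$.*

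**Assumption 4** *The outer weights $a_r$ are i.i.d. and stay fixed.*

Each result below lists the hypotheses it needs. Two consequences of (2) will be useful. First, the component $u_r$ of $w_r$ orthogonal to $x$ never changes:
$$w_r^{(t)}=u_r+z_r^{(t)}\frac{x}{\|x\|^2},\qquad z_r^{(t+1)}=z_r^{(t)}-\eta\|x\|^2e_tb_r^{(t)}. \tag{3}$$
The evolution of the $z_r$ does not involve the $u_r$. Second, $0\le\sigma'\le\lambda$ gives $|e_{t+1}-e_t|\le\eta\lambda^2\|a\|^2\|x\|^2|e_t|$. Hence
$$\eta\lambda^2\|a\|^2\|x\|^2<1\quad\Longrightarrow\quad\text{every }e_t\text{ has the sign of }e_0. \tag{4}$$

### 2.2 EXPLORING THE ORIGINAL STATEMENT

Equation (8) of [A] replaces gradient descent by the update rule
$$g_{t+1}=\rho_tg_t-\tilde\eta_tx, \tag{5}$$
with
$$\tilde\eta_t=\eta e_t\sum_r\big(b_r^{(t)}\big)^2,\qquad \rho_t=1-\frac{\eta\|x\|^2e_t}{m}\sum_ra_r\sigma''\big(z_r^{(t)}\big).$$
For ReLU, with $\sigma'(0)=0$, rule (5) is exact with $\rho_t=1$ whenever the set of active neurons does not change. An inactive neuron never moves, so at most $m$ steps are exceptional. For softplus, (5) is an approximation.

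Set $\Delta_l=-2\langle g_t,Px\rangle$ and $\Delta_h=-2\langle g_t,(I-P)x\rangle$. Theorem 1 of [A] consists of two claims, the first derived after discarding terms of order $\eta^2$:
$$\tau_{t+1}=\tau_t+\tilde\eta_t\,\frac{\Delta_l(1-\tau_t)-\Delta_h\tau_t}{\|g_{t+1}\|^2}, \tag{I}$$
$$\text{there is a }t_1\text{ such that }\tau_{t+1}>\tau_t\text{ for all }t\ge t_1. \tag{II}$$

The ratio in [A] is defined by two-sided Fourier sums but computed with one-sided sums. Apart from a common factor, this doubles the weight of frequency zero. The projection $P$ is orthogonal for either weighting, and our Theorem 1 and both counterexamples hold for either.

The last sentence of Appendix A.1 of [A] asserts, without proof, that the numerator in (I) reaches a nonnegative value and is positive from then on. This is the step that fails.

## 3 MAIN RESULTS

Section 3.1 gives the corrected main theorem. Sections 3.2 and 3.3 treat the exact dynamics (2) and are not needed for its proof.

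### 3.1 SPECTRAL TRAJECTORIES UNDER THE UPDATE RULE

For $g\in\mathbb R^d$ and $v=\pm x/\|x\|$, define a polynomial of degree at most two by
$$q_{g,v}(s)=\langle g,Mg\rangle\big(s+\langle g,v\rangle\big)+\langle g,Mv\rangle\big(s^2-\|g\|^2\big). \tag{6}$$

**Theorem 1 (The spectral trajectory, sharp form)** *Let nonzero vectors $g_t$ satisfy (5), with any real coefficients $\rho_t,\tilde\eta_t$. Then*
$$\tau_{t+1}=\tau_t+\frac{\rho_t\tilde\eta_t\big[\Delta_l(1-\tau_t)-\Delta_h\tau_t\big]+\tilde\eta_t^2\|x\|^2(p-\tau_t)}{\|g_{t+1}\|^2}. \tag{7}$$
*Suppose also that $\tau_0<p$, that all $\rho_t>0$, and that the $\tilde\eta_t$ are nonzero and of one sign. Put*
$$v=-\operatorname{sgn}(\tilde\eta_0)\frac{x}{\|x\|},\qquad B=\langle g_0,Mv\rangle,\qquad s_t=\sum_{j<t}\frac{|\tilde\eta_j|\,\|x\|}{\rho_0\cdots\rho_j},\qquad s_\infty=\lim_{t\to\infty} s_t.$$

*(a) Claim (II) holds if and only if $q_{g_0,v}>0$ on some nonempty interval $(s_*,s_\infty)$. Otherwise $\tau_t$ is eventually strictly decreasing.*

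*(b) If $B\ge0$, then $\tau_{t+1}>\tau_t$ whenever $s_t\ge\|g_0\|$.*

*(c) If $s_\infty=\infty$, then $\tau_t\to p$, and (II) holds if and only if $B\ge0$.*

**Remark** For the coefficients of [A], discarding the $O(\eta^2)$ terms in (7) gives (I). The sign hypotheses hold for small $\eta$ under Assumptions 1 and 3, by (4) and the bound $|1-\rho_t|\le\eta\|x\|^2\beta\gamma\max_r|a_r|$.

When $\tilde\eta_0>0$, the condition $B\ge0$ reads $\Delta_l\le p(\Delta_l+\Delta_h)$ at time zero. Its strict form is condition (12) of [A], which is imposed there only for a different theorem. Part (c) identifies it as the hypothesis missing from (II) when $s_\infty=\infty$, and part (b) supplies an explicit $t_1$. Even when this condition fails, (c) shows that the ratio eventually exceeds both $\tau_0$ and $1/2$.

### 3.2 SPECTRAL TRAJECTORIES OF SOFTPLUS NETWORKS

For softplus, a single sign still decides the outcome when (5) is not assumed.

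**Theorem 2 (Softplus networks of any width)** *Let $\sigma(z)=\ln(1+\exp z)$, let all $a_r\ne0$, and let $\eta\|a\|^2\|x\|^2<1$. Suppose that the iterates (2) satisfy Assumption 1 for all $t$, and put*
$$B=-\Big\langle\sum_r w_r^{(0)},\ \frac{Mx}{\|x\|}\Big\rangle .$$
*Then $\tau_t\to p$. The sequence is eventually strictly increasing if $B>0$, and eventually strictly decreasing if $B<0$.*

*If the $w_r^{(0)}$ are i.i.d. centered isotropic Gaussians, independent of $a$, then each case has probability $1/2$, conditionally on any values of $(a,z^{(0)})$ for which the hypotheses hold.*

**Remark** Neurons with $a_r=0$ can be deleted. If all $a_r>0$ and $y<0$, then every $z_r$ decreases and $|y|<e_t\le e_0$. Assumption 1 then holds at every width and for every initialization.

### 3.3 SPECTRAL TRAJECTORIES OF RELU NETWORKS

Claim (II) is typically true in a natural regime where the label is fitted, so that Assumption 1 is dropped. Let $\Gamma=p-(2k_c+1)/d$ be the amount by which the LFC ratio of $x$ exceeds the mean ratio of white noise.

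**Theorem 3 (ReLU networks with Gaussian initialization)** *Let $\sigma$ be ReLU, $\|x\|=1$, $y=\pm1$, $0<\eta<1$ and $\Gamma>0$. Independently, draw each $a_r$ uniformly from $\{\pm m^{-1/2}\}$ and each $w_r^{(0)}$ from $N(0,\kappa^2I/d)$, where $0<\kappa\le1$. Then the iterates (2) satisfy (II) with probability at least*
$$1-\exp(-m/32)-\frac{19}{\kappa^2\Gamma^2d}.$$
*As $\kappa\to0$ with the other parameters fixed, the probability that $\tau_t$ is eventually strictly decreasing has lower limit at least $\frac12(1-\exp(-m/32))$.*

**Remark** At the standard scale $\kappa=1$ and a fixed cut-off, the probability of (II) tends to one as $m,d\to\infty$. The last assertion shows that (II) can fail for a wide network that fits its label.

## 4 COUNTEREXAMPLES

Both examples use softplus, the exact dynamics (2), and any power-law input allowed in [A].

### 4.1 THE LFC RATIO CAN DECREASE FOREVER

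Write $x_l=Px$ and $x_h=x-x_l$, and fix $0<\epsilon<1$ and any $\eta>0$. Take one neuron with
$$a_1=1,\qquad w^{(0)}=x_h,\qquad y=-\epsilon^{3/2}.$$
The residual is positive, so $w^{(t)}=x_h-c_tx$ with $c_t$ strictly increasing. If $c_t$ were bounded, its increments $\eta e_t\sigma'(z^{(t)})$ would be bounded away from zero, which is impossible. Hence $c_t\to\infty$ and $e_t\downarrow\epsilon^{3/2}$.

Assumptions 1 and 2 therefore hold. Softplus satisfies Assumption 3, the value $a_1=1$ is an outcome of a Bernoulli draw as in Assumption 4, and $\tau_0=0<p$.

Since $g_t$ is a positive multiple of $w^{(t)}$, for $t\ge1$ we have
$$\tau_t=\frac{\|x_l\|^2}{\|x_l\|^2+(1-1/c_t)^2\|x_h\|^2}.$$
This strictly decreases once $c_t\ge1$, so **claim (II) is false**. The ratio overshoots $p$ and then approaches it from above.

### 4.2 THE ONE-STEP FORMULA NEEDS THE UPDATE RULE

Take $a=(1,-1)$ and $y=-1$. Let the initial weights $w_1,w_2$ be unit sinusoids of frequencies $1$ and $k_c+1$, with phases chosen to make each orthogonal to $x$. Then $e_0=1$, $\tau_0=1/2$ and $\Delta_l=\Delta_h=0$, so (I) predicts $\tau_1=1/2$.

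With $h=\eta\|x\|^2/2$, one step of (2) gives
$$g_1=\sigma'(-h)w_1-\sigma'(h)w_2-\tfrac\eta2x.$$
Since $\sigma'(\pm h)=\frac12\pm\frac h4+O(h^2)$,
$$\tau_1=\tfrac12-\tfrac14\eta\|x\|^2+O(\eta^2).$$
Thus (I) can fail already at first order for a softplus network, and hypothesis (5) cannot be removed from Theorem 1.

## 5 CONCLUSION

Under the update rule of [A], the input gradient follows a line up to scale, and one quadratic polynomial determines whether its LFC ratio rises or falls. This gives a short proof of the corrected theorem and locates the missing condition. Low-frequency concentration in the limit and eventual monotonicity are different properties, and the first can hold without the second. Like the theory in [A], these results concern training on a single example. They make no claim about the CIFAR-10 experiments reported there.

## REFERENCES

[A] Anonymous. A frequency domain analysis of gradient-based adversarial examples. Manuscript submitted for double-blind review.

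M. R. Hestenes and W. Karush. A method of gradients for the calculation of the characteristic roots and vectors of a real symmetric matrix. *Journal of Research of the National Bureau of Standards*, 47:45–61, 1951.

S. R. Maiya, M. Ehrlich, V. Agarwal, S.-N. Lim, T. Goldstein, and A. Shrivastava. A frequency perspective of adversarial robustness. arXiv:2111.00861, 2021.

O. Melamed, G. Yehudai, and G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783, 2023.

J. Ortega Caro, Y. Ju, R. Pyle, S. Dey, W. Brendel, F. Anselmi, and A. Patel. Local convolutions cause an implicit bias towards high frequency adversarial examples. arXiv:2006.11440, 2020.

E. Rabinovich and Y. Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210, 2026.

C. Szegedy, W. Zaremba, I. Sutskever, J. Bruna, D. Erhan, I. Goodfellow, and R. Fergus. Intriguing properties of neural networks. arXiv:1312.6199, 2013.

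D. Yin, R. Gontijo Lopes, J. Shlens, E. D. Cubuk, and J. Gilmer. A Fourier perspective on model robustness in computer vision. In *Advances in Neural Information Processing Systems*, 2019.

## A PROOFS

### A.1 PROOF OF THEOREM 1

By the definition of $\tau$,
$$(\tau_{t+1}-\tau_t)\|g_{t+1}\|^2=\langle g_{t+1},(P-\tau_tI)g_{t+1}\rangle.$$
Substitute (5) and expand. The term $\rho_t^2\langle g_t,(P-\tau_tI)g_t\rangle$ vanishes, and the other two terms give (7).

For any $g$ and $v=\pm x/\|x\|$ we have $\langle v,Mv\rangle=0$. Therefore, wherever $g+sv\neq0$,
$$\tau(g+sv)=p-\frac{\langle g,Mg\rangle+2s\langle g,Mv\rangle}{\|g\|^2+2s\langle g,v\rangle+s^2},\qquad \frac{d}{ds}\,\tau(g+sv)=\frac{2\,q_{g,v}(s)}{\|g+sv\|^4}. \tag{8}$$

Iterating (5) gives $g_t=\rho_0\cdots\rho_{t-1}(g_0+s_tv)$. So $\tau_t=\tau(g_0+s_tv)$, with $s_t$ strictly increasing. The hypothesis $\tau_0<p$ says that $\langle g_0,Mg_0\rangle>0$. In particular $g_0$ is not parallel to $v$, and $q=q_{g_0,v}$ is a nonzero polynomial. It has a constant nonzero sign on some interval $(s_*,s_\infty)$, and (8) gives (a).

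If $B\ge0$ and $s>\|g_0\|$, the first term of (6) is positive by Cauchy–Schwarz and the second is nonnegative. This gives (b).

If $B<0$, then $q(s)\to-\infty$ as $s\to\infty$. In all cases $\tau(g_0+sv)\to p$ by (8). Together with (a) and (b), this gives (c). ∎

### A.2 PROOF OF THEOREM 2

We omit time superscripts and write $\Delta$ for a one-step increment. Implied constants may depend on everything except $t$.

Replacing $(a,y)$ by $(-a,-y)$ changes neither the weight trajectory nor $\tau_t$. By (4), we may therefore assume that all $e_t>0$. Then (3) reads $\Delta z_r=-h_tb_r$, where $h_t=\eta\|x\|^2e_t\asymp1$.

Each $z_r$ is monotone. It is also unbounded, since otherwise its steps would be bounded away from zero. Thus $z_r\to-\infty$ if $a_r>0$, and $z_r\to+\infty$ if $a_r<0$. A negative $a_r$ would force $f_t\to-\infty$, contrary to Assumption 1. Hence all $a_r>0$ and $b_r\to0$.

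Since $1/b_r=(1+\exp(-z_r))/a_r$,
$$\Delta(1/b_r)=(1/b_r-1/a_r)\big(\exp(h_tb_r)-1\big)=h_t+O(b_r).$$
It follows that $b_r\asymp1/t$, $\Delta b_r=O(t^{-2})$ and $z_r=O(\log t)$. The difference $D_r=1/b_1-1/b_r$ has increments $O(1/t)$, so $D_r=O(\log t)$. The ratios $\omega_r=b_r/b_1=1+b_rD_r$ therefore satisfy
$$\omega_r\to1,\qquad \Delta\omega_r=O(t^{-2}\log t).$$

Put $v=-x/\|x\|$. By (2) and (3),
$$g_t/b_1=U_t+s_tv,\qquad\text{where}\quad U_t=\sum_r\omega_ru_r,\quad s_t=-\frac1{\|x\|}\sum_r\omega_rz_r.$$
Here $U_t\perp v$, $U_t\to\sum_ru_r$ and $\|\Delta U_t\|=O(t^{-2}\log t)$. By (1), $\langle U_t,Mv\rangle\to B$. Also,
$$\Delta s_t=\frac{h_t}{\|x\|}\sum_r\omega_rb_r+O(t^{-2}\log^2t)\asymp\frac1t.$$
So $s_t\asymp\log t$, and $\tau_t\to\tau(v)=p$.

Suppose $B\ne0$. Pass from $U_t+s_tv$ to $U_{t+1}+s_{t+1}v$ by changing $s$ first and $U$ second.

During the first move, (8) shows that the derivative of $\tau$ is $(2B+o(1))/s^2$. The change in $\tau$ has the sign of $B$ and size $\asymp1/(t\log^2t)$.

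During the second move, the vector has norm at least $s_{t+1}$, which exceeds $1$ for large $t$. Since $\|\nabla\tau(g)\|\le2/\|g\|$, the change in $\tau$ is $O(t^{-2}\log t)$. The first move dominates, so $\tau_{t+1}-\tau_t$ eventually has the sign of $B$.

Finally, for Gaussian initialization the $u_r$ are independent of $(a,z^{(0)})$. By (1), $Mv$ is a nonzero vector orthogonal to $x$. Hence $B=\langle\sum_ru_r,Mv\rangle$ is conditionally a centered, nondegenerate Gaussian. ∎

### A.3 PROOF OF THEOREM 3

By symmetry take $y=1$. Let $E$ be the event that $f_0<1$ and that at least $m/8$ neurons have both $a_r>0$ and $z_r^{(0)}>0$. We have $\mathbb Ef_0^2=\kappa^2/(2d)$, and the number of such neurons is binomial with parameters $m$ and $1/4$. The inequalities of Markov and Hoeffding give
$$\Pr(E^c)\le\frac{\kappa^2}{2d}+\exp(-m/32). \tag{9}$$

Condition on values of $(a,z^{(0)})$ in $E$. By (4), all $e_t<0$, so the neurons just counted stay active. Inactive neurons never move. The active set is therefore eventually a fixed set $S$, with $K=|S|/m\in[1/8,1]$. From then on,
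$$e_{t+1}=(1-\eta K)e_t,\qquad g_t=u+f_tx,\qquad u=\sum_{r\in S}a_ru_r.$$
Thus $f_t$ eventually increases strictly to $1$. By (8), $\tau_{t+1}-\tau_t$ eventually has the sign of $q_{u,x}(1)$, provided that this number is nonzero.

The set $S$ is determined by $(a,z^{(0)})$. So $u=\theta\xi$, where $\theta=\kappa\sqrt{K/d}$ and $\xi$ is conditionally a standard Gaussian vector in $x^\perp$. By (6),
$$\frac{q_{u,x}(1)}{\theta}=\theta\langle\xi,M\xi\rangle+\langle\xi,Mx\rangle\big(1-\theta^2\|\xi\|^2\big). \tag{10}$$

The variable $\langle\xi,M\xi\rangle$ has mean $\operatorname{tr}M-\langle x,Mx\rangle=\Gamma d$. Its variance is at most $2d$, because $M$ has operator norm at most one. The variable $\|\xi\|^2$ has mean $d-1$ and variance $2(d-1)$. The variable $\langle\xi,Mx\rangle$ is centered with variance $p(1-p)\le1/4$. Chebyshev's inequality gives
$$\Pr\Big(\langle\xi,M\xi\rangle\le\tfrac{\Gamma d}2\Big)\le\frac8{\Gamma^2d},\qquad \Pr\big(\|\xi\|^2>2d\big)\le\frac2d,\qquad \Pr\Big(|\langle\xi,Mx\rangle|>\tfrac{\theta\Gamma d}2\Big)\le\frac8{\kappa^2\Gamma^2d}.$$
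Outside these three events, $|1-\theta^2\|\xi\|^2|\le1$ and (10) is positive. Adding (9) and using $\kappa,\Gamma\le1$ proves the first assertion.

As $\theta\to0$, the right side of (10) converges pointwise to $\langle\xi,Mx\rangle$, a centered nondegenerate Gaussian. Its probability of being negative therefore tends to $1/2$. Since $0<\theta\le\kappa$, this convergence is uniform over $E$ as $\kappa\to0$. Together with (9), this proves the second assertion. ∎
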